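# The AE Hierarchy Theorem: Reading the Axioms off the Theorist

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Glymour's AE hierarchy theorem relates the quantifier complexity of data to that of the hypotheses reliably inferable from them. We give a short proof that assumes only compactness and the Löwenheim–Skolem theorem. When the data arrive in a fixed order, each verdict of a theorist is a truth function of finitely many data formulas. Quantifying these truth functions produces low-complexity axioms for any sentence the theorist identifies. The proof needs no preservation theorem, locking lemma or characterization of identifiability. It covers every level of the hierarchy and every countable language.

## 1. Introduction: Reliability and Logical Form

An investigator who learns about the world one fact at a time may never be certain of a general hypothesis. She may still have a method whose verdict on it is eventually right, whatever the world is like. Whether such a method exists depends on the logical form of the hypothesis and of the facts she is given.

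Kelly and Glymour [9] measured this dependence in two theorems, jointly called the *AE hierarchy theorem*. The first says that $\Pi_n$ data suffice for converging to the $\Pi_{n+1}$ theory of any countable world. The second says that a sentence outside $\Pi_{n+2}$ cannot be reliably assessed from $\Sigma_n$ data. Nearly all the difficulty lies in the second.

We prove both. For the second, we take a successful theorist and write down sentences that say: *however the first $m$ individuals are chosen, further individuals can be chosen so that the theorist accepts the hypothesis at some stage between $m$ and a certain deadline.* These sentences are $\Pi_{n+2}$, and they axiomatize the hypothesis.

## 2. Earlier Approaches to Induction from Quantified Data

I know of three routes to the negative theorem.

The proof in [9] (see also [7]) uses Keisler's sandwich theorem, adapted to countable structures, to obtain a chain whose union disagrees with its members about the hypothesis. It then shows that this chain violates Osherson and Weinstein's necessary condition for identifiability [12].

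A second route passes through infinitary logic. Identifiability bounds the Borel complexity of the class of models, and Vaught's theorem [13] turns this bound into an infinitary definition. A theorem of Keisler [6] then supplies a finitary definition of the same complexity. That theorem has been reproved by forcing [5] and by priority arguments [1].

The third route belongs to the later work on exact characterizations. Osherson, Stob and Weinstein [11] showed that the sentences identifiable from quantifier-free data are those that are both $\Sigma_2$ and $\Pi_2$, and Kelly [8] treats quantified data as well. The simplest argument I know, and the closest to this paper, is Martin and Osherson's for quantifier-free data [10]. It finds in each world a *locking pair*, consisting of a finite data sequence and a finite assignment after which the theorist cannot be moved. It converts these pairs into *tip-offs*, which are families of sets of universal formulas, and then applies compactness. Section 5.1 compares it with the present proof. My accounts of [8], [10] and [11] are from memory.

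Several ingredients below are borrowed. Presenting data in a fixed order, and preferring hypotheses early in an enumeration, go back to Gold [4]. The construction by finite extensions is the Baire category argument that also underlies the Blums' locking lemma [2]. The quantifier pattern of our axioms is that of Vaught's transform [13], and cutting down an infinite disjunction by compactness is in the spirit of [6]. The use of counterexamples in Theorem 1 comes from [9]. What I offer is the short proof that results from translating the theorist into formulas at the outset. I claim no novelty for the statements.

## 3. Formal Preliminaries

The paradigm is that of [9].

### 3.1. Languages

Fix a countable first-order language $L$ with variables $x_0,x_1,\dots$. It may have or lack identity and function symbols. The classes $\Sigma_0=\Pi_0$ consist of the quantifier-free formulas. Prefixing a possibly empty block of existential quantifiers to a $\Pi_n$ formula gives a $\Sigma_{n+1}$ formula, and $\Pi_{n+1}$ is defined dually. Formulas are classified up to logical equivalence.

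### 3.2. Worlds and Data

A *world* is a nonempty, finite or countably infinite structure for $L$. An assignment $g$ in a world $A$ is *complete* if it maps the variables onto $A$.

Let $E\subseteq L$ be the evidence language. An *$E$-environment* for $A$ is an infinite sequence whose range is $\{e\in E: A\models e[g]\}$ for some complete $g$.

### 3.3. Hypotheses

As in [9], free variables in a hypothesis are understood universally. We therefore identify each member of the hypothesis language $H\subseteq L$ with its universal closure. The closure of a $\Pi_{n+1}$ formula is again $\Pi_{n+1}$.

The negative theorem has to be read as a claim about this closure, and the proof in [9] does treat the hypothesis as a sentence. To see why, let $\varphi$ be a sentence outside $\Pi_{n+2}$. The open formula $x_0=x_1\wedge\varphi$ is also outside $\Pi_{n+2}$, as substituting $x_0$ for $x_1$ shows. Yet its closure is $\Pi_1$, because it holds only in one-element worlds, where $\exists$ and $\forall$ agree.

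### 3.4. Theorists and Identification

A *theorist* is a function $\theta$, not necessarily computable, from finite sequences of $E$-formulas to decidable sets of hypotheses.

We write $AE(E,H)$ if some theorist $\theta$ has the following property. For every world $A$, every $E$-environment $t$ for $A$, and every $h\in H$, all sufficiently long initial segments $\sigma$ of $t$ satisfy
$$\theta(\sigma)\models h\iff A\models h.$$
The required length may depend on $h$.

## 4. Basic Facts

We use two textbook facts [3]. The first comes from the rules for prenex form.

**F1.** Each of $\Sigma_n$ and $\Pi_n$ is closed under finite conjunction and disjunction. Every Boolean combination of $\Sigma_n$ and $\Pi_n$ formulas is $\Sigma_{n+1}$.

**F2 (Compactness).** Let $\Gamma,\Delta\subseteq L$. Suppose that in every world, each assignment satisfying all of $\Gamma$ satisfies some member of $\Delta$. Then some finite conjunction from $\Gamma$ entails some finite disjunction from $\Delta$.

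Indeed, $\Gamma\cup\{\neg\delta:\delta\in\Delta\}$ is unsatisfiable by the Löwenheim–Skolem theorem, so it has an unsatisfiable finite subset by the compactness theorem.

## 5. Theorists as Formulas: The AE Hierarchy Theorem

We begin with the positive half.

**Theorem 1.** For every $n\ge0$, $AE(\Pi_n,\Pi_{n+1})$.

Our theorist is an optimist. Among the worlds that fit the data, she believes in one that does best by the hypotheses, giving priority to those early in a list.

*Proof.* Enumerate the hypotheses as $h_0,h_1,\dots$. Given a data sequence $\sigma$ of length $k$, call a world a *candidate* if some assignment in it satisfies all of $\sigma$. Choose a candidate $B$ whose string of truth values for $h_0,\dots,h_k$ is lexicographically greatest, with true above false. Let $\theta(\sigma)$ be the set of those $h_0,\dots,h_k$ that are true in $B$. If there is no candidate, let $\theta(\sigma)=\emptyset$.

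Fix an environment for a world $A$, and fix $i$. Each $h_j$ is equivalent to a sentence $\forall\bar y\,\neg\psi(\bar y)$ with $\psi\in\Pi_n$. If $h_j$ is false in $A$, some instance $\psi(\bar z)$ appears in the data, since every element of $A$ is named by a variable. From then on $h_j$ is false in every candidate.

So at all late stages, each of $h_0,\dots,h_i$ that is false in $A$ is false in $B$. But $A$ is itself a candidate, and it would beat $B$ at their first disagreement among these hypotheses. Hence there is no such disagreement. If $h_i$ is true in $A$, it therefore belongs to $\theta(\sigma)$. If it is false, then $B$ is a model of $\theta(\sigma)$ and $\neg h_i$, so $\theta(\sigma)\not\models h_i$. □

Now we turn to the negative half.

**Theorem 2.** Let $n\ge0$, let $E$ be $\Sigma_n$ or $\Pi_n$, and let $s$ be a sentence. If $AE(E,\{s\})$, then $s$ is both $\Pi_{n+2}$ and $\Sigma_{n+2}$.

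Theorem 2 of [9] is the contrapositive of the $\Pi_{n+2}$ claim for $E=\Sigma_n$. Its assumption that $L$ is *rich*, meaning that the quantifier hierarchy does not collapse, is not needed.

The proof writes the theorist's verdicts as formulas, builds consequences of $s$ from them, and checks that these consequences entail $s$.

*Proof.* Let $\theta$ witness $AE(E,\{s\})$, and enumerate $E$ as $e_0,e_1,\dots$.

*Step 1: Verdicts are formulas.* Given an assignment $g$ in a world $A$, let $\sigma_k$ list in order those of $e_0,\dots,e_k$ that $g$ satisfies. Whether $\theta(\sigma_k)\models s$ depends only on the truth values of $e_0,\dots,e_k$. So there is a Boolean combination $\alpha_k$ of these formulas such that, for all $A$ and $g$,
$$A\models\alpha_k[g]\iff\theta(\sigma_k)\models s.$$
The lengths of the $\sigma_k$ tend to infinity, since $E$ contains infinitely many tautologies. When $g$ is complete, the $\sigma_k$ are initial segments of a single environment for $A$. Hence:

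> $(*)$ If $g$ is complete, then for all large $k$, $\;A\models\alpha_k[g]$ if and only if $A\models s$.

*Step 2: The axioms.* For $k\ge m$, obtain $\beta_{m,k}$ from $\alpha_k$ by existentially quantifying all its free variables other than $x_0,\dots,x_{m-1}$.

In a world where $s$ is true, any values for $x_0,\dots,x_{m-1}$ extend to a complete assignment. By $(*)$, they therefore satisfy $\beta_{m,k}$ for some $k\ge m$. By F2 there is a deadline $d(m)\ge m$ such that $s$ entails
$$\pi_m:=\ \forall x_0\cdots\forall x_{m-1}\ \bigvee_{k=m}^{d(m)}\beta_{m,k}.$$
By F1, $\pi_m$ is a $\Pi_{n+2}$ sentence.

*Step 3: The axioms entail $s$.* Let $A$ be a world satisfying every $\pi_m$. Enumerate its elements as $b_0,b_1,\dots$, with repetitions allowed. We build a list of values for $x_0,x_1,\dots$ in rounds, starting from the empty list. In round $r$, if the list has length $m$, use $\pi_m$ to extend it to a finite list that makes some $\alpha_k$ with $k\ge m$ true. Then append $b_r$.

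The resulting assignment is complete. It satisfies infinitely many $\alpha_k$, since $k\ge m\ge r$ in round $r$. So $A\models s$ by $(*)$.

By F2, finitely many of the $\pi_m$ entail $s$. Thus $s$ is equivalent to their conjunction, which is $\Pi_{n+2}$.

Finally, $(*)$ remains true with $\neg\alpha_k$ and $\neg s$ in place of $\alpha_k$ and $s$. Steps 2 and 3 then show that $\neg s$ is $\Pi_{n+2}$, so $s$ is $\Sigma_{n+2}$. □

The negative results for whole hypothesis languages follow at once.

**Corollary.** Suppose that some $\Pi_{n+2}$ sentence of $L$ is not $\Sigma_{n+2}$. If $E$ is $\Sigma_n$ or $\Pi_n$, and $H\supseteq\Sigma_{n+1}$, then $AE(E,H)$ fails.

*Proof.* Such a sentence $s$ is equivalent to the closure of a $\Sigma_{n+1}$ formula, and hence to a hypothesis in $H$. Given a theorist witnessing $AE(E,H)$, conjecture $\{s\}$ when her conjecture entails $s$, and $\emptyset$ otherwise. Since $s$ is not logically valid, this witnesses $AE(E,\{s\})$, contrary to Theorem 2. □

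With richness understood as witnessed by sentences, this includes Corollaries 3.1–3.4 of [9]. It also includes the case $E=\Pi_n$, $H=\Pi_{n+2}$, which that report left open for $n>0$.

### 5.1. Discussion

A small example shows what the axioms look like. Let $s$ be $\forall x\,P(x)$, and let the theorist accept $s$ until she sees a datum $\neg P(x_j)$. Then $\alpha_k$ is the conjunction of those $P(x_j)$ whose negations occur among $e_0,\dots,e_k$. For large $m$, every disjunct of $\pi_m$ entails $P(x_0)$, so $\pi_m$ alone is equivalent to $s$.

Each of the first two routes of Section 2 relies on substantial theorems. The present proof uses none of them, and it never compares two structures.

The locking route shares with ours the use of compactness and a construction by finite extensions. Three parts of it have disappeared.

1. **The construction of an environment.** A locking argument builds a data sequence and an assignment together. It must keep them compatible and ensure that every true datum is eventually presented. Here the assignment determines the environment, and Step 3 builds only a list of elements.
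2. **The intermediate notions.** There are no locking pairs or tip-offs to define, and no lemmas connecting them to theorists and to each other. After Step 1, the proof never mentions a theorist or a data sequence.
3. **The choice of witnesses world by world.** The locking route assembles its sentence from witnesses found in the various models. Here there is one axiom for each integer $m$, and it is explicit apart from the number $d(m)$.

Quantifiers in the data cause no extra work. The proof treats each datum as an unanalyzed truth value, and $n$ enters only when F1 is used to count alternations.

## 6. Problems with Background Knowledge

Suppose the theorist need succeed only in the countable models of a first-order theory $T$. Then $(*)$ holds in those worlds. Adding $T$ to $\Gamma$ in both uses of F2 gives
$$T\cup\{s\}\models\pi_m\ \text{ for every } m,\qquad T\cup\{\pi_0,\dots,\pi_M\}\models s\ \text{ for some } M.$$
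So $s$ is equivalent over $T$ to a $\Pi_{n+2}$ sentence, and by symmetry to a $\Sigma_{n+2}$ sentence. For arbitrary collections of worlds, compactness is unavailable, and conditions like those of [10] and [12] remain the appropriate tools.

## 7. Conclusion

The positive half of the AE hierarchy theorem follows by choosing the lexicographically best world that fits the data. The negative half follows by writing the theorist's verdicts as formulas and quantifying them. This also explains the number $n+2$. The data contribute $n$ blocks of quantifiers, and two more are needed to say that *every* finite list of individuals has *some* continuation on which the theorist accepts the hypothesis.

## References

[1] U. Andrews, D. Gonzalez, S. Lempp, D. Rossegger and H. Zhu. The Borel Complexity of the Class of Models of First-Order Theories. arXiv:2402.10029, 2024.

[2] L. Blum and M. Blum. Toward a Mathematical Theory of Inductive Inference. *Information and Control* 28:125–155, 1975.

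[3] C. C. Chang and H. J. Keisler. *Model Theory.* North-Holland, Amsterdam, 1973.

[4] E. M. Gold. Language Identification in the Limit. *Information and Control* 10:447–474, 1967.

[5] M. Harrison-Trainor and M. Kretschmer. Infinitary Logic Has No Expressive Efficiency Over Finitary Logic. arXiv:2209.05615, 2022.

[6] H. J. Keisler. Finite Approximations of Infinitely Long Formulas. In *The Theory of Models.* North-Holland, Amsterdam, 1965.

[7] K. T. Kelly. Induction from the General to the More General. In *Proceedings of the Second Annual Workshop on Computational Learning Theory*, 1989.

[8] K. T. Kelly. *The Logic of Reliable Inquiry.* Oxford University Press, New York, 1996.

[9] K. T. Kelly and C. Glymour. *Theory Discovery from Data with Mixed Quantifiers.* Report CMU-PHIL-9, Carnegie Mellon University, 1988.

[10] E. Martin and D. Osherson. *Elements of Scientific Inquiry.* MIT Press, Cambridge, Mass., 1998.

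[11] D. Osherson, M. Stob and S. Weinstein. A Universal Inductive Inference Machine. *Journal of Symbolic Logic* 56:661–672, 1991.

[12] D. Osherson and S. Weinstein. Paradigms of Truth Detection. *Journal of Philosophical Logic* 18:1–42, 1989.

[13] R. Vaught. Invariant Sets in Topology and Logic. *Fundamenta Mathematicae* 82:269–294, 1974.
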